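# Linear Backpropagation Reveals the Teacher: Learning Random ReLU Networks of Polynomial Depth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear backpropagation (LinBP) replaces the input-dependent ReLU gates of the backward pass by constants. Li *et al.* analyzed it in a teacher-student framework. They confined their theory of training to one layer, because a deeper student need not reach its teacher. We show that very deep teachers can be learned through their LinBP derivatives. Consider a fully connected ReLU network with He-initialized weights, widths between $n$ and $n^{1+c}$, and depth up to $n^{c}$, where $c>0$ is an absolute constant. From $n^5$ Gaussian examples and in time $n^{O(1)}$, we learn both the network's function and its input gradient to relative error $n^{-\Omega(1)}$. No exponent depends on the depth. The best published guarantee for random networks is polynomial only at constant depth and constant error. We first recover the LinBP derivatives between hidden neurons from Hermite moments of order at most four. We then evaluate the teacher by convex programs that stop errors from compounding across layers.

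## 1 Introduction

Teacher-student models are a standard way to ask what can be learned about a deep neural network (DNN) from its outputs. Most efficient algorithms for them concern shallow teachers. Worst-case deep teachers are hard under cryptographic assumptions, which led Daniely, Srebro and Vardi to ask whether random ones can be learned efficiently [4].

Guo *et al.* introduced LinBP to improve black-box attacks [2]. Li *et al.* [1] studied it in the framework of Tian [3], and observed that removing the gates makes the expected update linear in the unknown. Their analysis of training covers a single neuron.

We use LinBP to describe the teacher. When each gate is frozen at its mean, the LinBP derivatives between pairs of neurons give an exact representation of the network. We prove that this representation can be read from data and evaluated stably, even when the depth is a power of the width. The result is a polynomial-time learner for random ReLU networks of polynomial depth. It also gives a black-box attack that makes no chosen queries.

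Section 2 gives the model, earlier work and the representation. Section 3 states the results and their limits, and Section 4 concludes. The proofs are in the appendices.

## 2 Background and Preliminary Knowledge

### 2.1 The Teacher Network

Let $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ have independent $N(0,1/n_{\ell-1})$ entries, and let $a\sim N(0,I_{n_L})$ be independent of them. With $\sigma(s)=\sqrt2\max(s,0)$, the teacher is

$$h_0=x,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}),\qquad F(x)=a^Th_L,\qquad f=F/\sqrt{n_L}. \tag{1}$$

The learner knows the architecture and receives independent examples $(x,f(x))$ with $x\sim N(0,I_{n_0})$. Unless stated otherwise, $n$ is large and

$$2\le L\le\Lambda,\qquad n\le n_0,\dots,n_L\le\Lambda n,\qquad \Lambda=n^{c_0}, \tag{2}$$

where $c_0>0$ is a small absolute constant.

### 2.2 Learning Deep Networks

Efficient algorithms for one hidden layer are known under various assumptions [9], [10], [11]. For deeper networks, the algorithm of [8] is exponential in the network size, and [12], [13] treat targets with special hierarchical structure.

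The closest result is that of Daniely, Srebro and Vardi [5]. They learn random networks by polynomial approximation, and the exponent of the running time grows with both the depth and the accuracy. Statistical query lower bounds are known for random sign networks of superlogarithmic depth [6], [7].

The closest method is that of Fiedler *et al.* [14]. They recover products of weights and gates, called entangled weights, from Hessians of smooth networks. The vectors $u_\alpha$ below are an averaged form of these. In [14], layer assignment and completion of the network are heuristic.

We also borrow several techniques. Reading a bias from consecutive Hermite coefficients appears in [10]. Tensor lifting, reshaping and spectral clipping appear in [15], [16], and sign hashing in [17]. Our bounds on gated matrix products and sparse gate changes follow [18]. Gaussian conditioning is used as in [19], spectral constraints as in robust estimation [23], and the last step uses the Maurey–Pisier rotation [22].

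### 2.3 Linear Backpropagation

Let $\varphi,\Phi$ be the standard normal density and distribution function. Let $k(\rho)=\mathbb E\sigma(Z)\sigma(Z')$ for standard normals of correlation $\rho$. Then $k(0)=1/\pi$, $k(1)=1$ and $k'(\rho)=1-\arccos(\rho)/\pi$ [21]. Put

$$\rho_1=0,\qquad \rho_{\ell+1}=k(\rho_\ell),\qquad q_\ell=1-\rho_\ell,\qquad \nu_\ell=\prod_{j<\ell}k'(\rho_j).$$

These sequences satisfy

$$q_\ell\asymp\ell^{-2},\qquad \nu_\ell\ge\ell^{-O(1)},\qquad \frac{\nu_\ell}{q_\ell}-\frac{\nu_{\ell+1}}{q_{\ell+1}}\ge\frac{\nu_\ell}{2\pi}. \tag{3}$$

Indeed, $q_{\ell+1}=\int_{\rho_\ell}^1k'$ gives $q_{\ell+1}\ge q_\ell/2$ and $q_\ell-q_{\ell+1}\asymp q_\ell^{3/2}$, which prove the first claim. The second follows from $1-k'(\rho_j)\le\min(1/2,O(1/j))$. For the third, $k''\ge1/\pi$ gives $q_{\ell+1}-k'(\rho_\ell)q_\ell\ge q_\ell^2/(2\pi)$.

Starting from $\mu_0=0$, define

$$t_\ell=\frac{W_\ell\mu_{\ell-1}}{\sqrt{q_\ell}},\qquad \mu_\ell=\sqrt{q_\ell}\,\mathbb E_Z\sigma(t_\ell+Z),\qquad P_\ell=\sqrt2\operatorname{diag}\Phi(t_\ell).$$

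We use the version of LinBP that replaces the gates of layer $\ell$ by $P_\ell$, instead of by the identity. Its derivatives are

$$B_{j\ell}=W_jP_{j-1}W_{j-1}\cdots P_{\ell+1}W_{\ell+1},\qquad 0\le\ell<j\le L+1,$$

where $W_{L+1}=a^T$. We rescale them as

$$U_j=\frac{B_{j0}}{\sqrt{q_j}},\quad J_{j\ell}=\sqrt{\frac{2q_\ell}{q_j}}\,B_{j\ell},\quad g_\ell=\sqrt{2q_\ell}\,B_{L+1,\ell}^T,\quad g_0=B_{L+1,0}^T. \tag{4}$$

Stack the hidden layers to obtain $t,g,U,J$, indexed by the $N=n_1+\dots+n_L$ hidden neurons. The matrix $J$ is strictly block lower triangular. For an input $x$, put

$$z_\ell=W_\ell h_{\ell-1}/\sqrt{q_\ell},\qquad d=1_{z>0}-\Phi(t),\qquad \xi=d\circ z-\varphi(t),$$

where $\circ$ is the entrywise product. Since $\mathbb E(t+Z)_+=t\Phi(t)+\varphi(t)$,

$$h_\ell-\mu_\ell=P_\ell W_\ell(h_{\ell-1}-\mu_{\ell-1})+\sqrt{2q_\ell}\,\xi_\ell .$$

Unrolling and differentiating give the exact identities

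$$z=t+Ux+J\xi,\qquad F=a^T\mu_L+g_0^Tx+g^T\xi, \tag{5}$$

$$\nabla F=g_0+U^T\zeta,\qquad \zeta=d\circ\omega,\qquad \omega=g+J^T\zeta. \tag{6}$$

Here $\omega_\ell=\sqrt{2q_\ell}\,\partial F/\partial h_\ell$ is the ordinary backward signal.

To *flip* a neuron means to negate its entries of $z,t,d,\zeta$ and its rows of $U,J$. This preserves (5) and (6).

### 2.4 Conventions

The letter $c$ denotes positive absolute constants. We write $X\lesssim Y$ or $X=\tilde O(Y)$ when $X$ has size at most $\Lambda^{O(1)}Y$, and $K$ denotes a bound of the form $\Lambda^{O(1)}$. All these exponents are absolute. The constant $c_0$ is chosen last, so $Kn^{-c}\le n^{-c/2}$.

We write $A\approx B$ if $\|A-B\|_F\le n^{1/2-c}$ with probability at least $1-n^{-c}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We use three standard facts.

- Clipping singular values is the Frobenius projection onto an operator-norm ball. Every estimate of a matrix of norm $\lesssim1$ is clipped at a valid bound $K$, which cannot increase its error.
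- For matrices of norm $\lesssim1$, the relation $\approx$ is preserved by products.
- A Lipschitz function applied to symmetric matrices is Lipschitz in Frobenius norm, with the same constant.

We describe singular value decompositions and convex programs as exact. Inverse-polynomial precision suffices throughout.

## 3 Theoretical Analyses

### 3.1 Theoretical Analyses for Recovering the LinBP Derivatives

Let $T_p=\mathbb E_x[F(x)\mathrm{He}_p(x)]$, where $\mathrm{He}_p$ is the Hermite tensor of order $p$. Let $\hat T_p$ be its empirical version from $n^5$ examples. Write $\varphi_\alpha=\varphi(t_\alpha)$, and put

$$b=g\circ\varphi(t),\qquad V=J^T\operatorname{diag}(b)U,\qquad H=J^T\operatorname{diag}(b)J.$$

Let $u_\alpha,v_\alpha$ be the rows of $U,V$.

**Lemma 1.** *For $1\le p\le4$ we have $\hat T_p\approx T_p\approx\bar T_p$. Here $\bar T_1=g_0$, and, with $l_\alpha=u_\alpha^Tx$ and $l'_\alpha=v_\alpha^Tx$, the other symmetric tensors are given by the forms*

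$$\bar T_2[x]=\sum_\alpha b_\alpha l_\alpha^2,\qquad \bar T_3[x]=\sum_\alpha\big(3\varphi_\alpha l_\alpha^2l'_\alpha-b_\alpha t_\alpha l_\alpha^3\big), \tag{7}$$

$$\begin{aligned}\bar T_4[x]={}&\sum_\alpha\big(b_\alpha(t_\alpha^2-1)l_\alpha^4-4\varphi_\alpha t_\alpha l_\alpha^3l'_\alpha\big)\\&+\sum_{\alpha,\beta}\varphi_\beta l_\beta^2\Big(J_{\alpha\beta}\big(12\varphi_\alpha l_\alpha l'_\alpha-6b_\alpha t_\alpha l_\alpha^2\big)+3H_{\alpha\beta}\varphi_\alpha l_\alpha^2\Big).\end{aligned} \tag{8}$$

Each neuron thus contributes to the third moment on a subspace of dimension at most two, whatever its depth. The fourth moment contains the derivatives between neurons.

In layer $\ell$, only a fraction $O(1/\ell)$ of the neurons have $|t_\alpha|=O(1)$. Most of the others are nearly always on or nearly always off, so we do not try to recover the weight matrices. Such neurons have negligible $\xi_\alpha$. They can be dropped from (5), because $U$ and $J$ already contain their linear effect.

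**Theorem 1.** *A polynomial-time algorithm computes from $\hat T_1,\dots,\hat T_4$ a list $\mathcal I$, a layer label for each entry, and estimates $\hat t,\hat U,\hat J,\hat g,\hat g_0$ with the following property. After identifying $\mathcal I$ with a set of neurons, flipping some neurons, and extending the estimates by zero,*

$$\hat t\approx\Pi t,\quad \hat U\approx\Pi U,\quad \hat J\approx\Pi J\Pi,\quad \hat g\approx\Pi g,\quad \hat g_0\approx g_0,\quad (I-\Pi)\varphi(t)\approx0,$$

*where $\Pi$ is the coordinate projection onto $\mathcal I$. With probability at least $1-n^{-c}$, at most $n^{1-c}$ labels are wrong.*

### 3.2 Theoretical Analyses for Model Training

Substituting these estimates into (5) is not enough. The matrix $\hat J-\Pi J\Pi$ may be large on a subspace of small dimension, and the direct error bound then grows exponentially with $L$.

We therefore evaluate a batch of inputs together. The true vectors $\xi$ in a batch are nearly orthogonal, so they put little mass on any small subspace. At each layer, a convex program recomputes all earlier activations while favoring this property. The remaining error propagates through the teacher's own Jacobians, which grow only polynomially with depth. This gives our main result.

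**Theorem 2.** *There are absolute constants $c_0,c>0$ and an algorithm with the following guarantee under (2). From $n^5$ examples and in time $n^{O(1)}$, it returns functions $\hat f$ and $\widehat\nabla$, each computable in time $n^{O(1)}$. With probability at least $1-n^{-c}$ over the teacher, the examples and the algorithm,*

$$\mathbb E_x\big(\hat f(x)-f(x)\big)^2\le n^{-c}\operatorname{Var}_xf,\qquad \mathbb E_x\big\|\widehat\nabla(x)-\nabla f(x)\big\|^2\le n^{-c}.$$

For additive error, the criterion used in [5], the restriction on depth disappears.

**Corollary 1.** *For every $L\ge2$ and widths as in (2), $n^5$ examples and time $n^{O(1)}$ suffice to obtain $\mathbb E_x(\hat f-f)^2\le n^{-c}$ with probability at least $1-n^{-c}$.*

### 3.3 Theoretical Analyses for Adversarial Attack

One step along the true gradient fools a random network of constant depth [19], [20]. At polynomial depth, the gradient learned from random examples does the same.

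**Corollary 2.** *Assume (2), and let $x$ be a fresh Gaussian input. With probability at least $1-n^{-c}$, the sign of $f$ changes between $x$ and*

$$x-\operatorname{sign}(f(x))\,(\log n)\,\widehat\nabla(x)/\|\widehat\nabla(x)\|.$$

The perturbation has norm $\log n$, whereas $\|x\|$ is about $\sqrt{n_0}$.

### 3.4 Discussions about Depth and Accuracy

Theorem 2 is out of reach of low-degree approximation. Let $w_j$ be the expected squared norm of the degree-$j$ Hermite part of $f$. Lemma 3(a) below gives

$$\sum_{j\ge1}w_j\rho_{i+1}^j=q_{L+1}-q_{L+1+i}+\tilde O(n^{-1/2}),\qquad \sum_{j\ge1}w_j=q_{L+1}+\tilde O(n^{-1/2}).$$

Take $i=\lceil\sqrt p\rceil$ and use $q_\ell-q_{\ell+1}\asymp\ell^{-3}$. It follows that degrees at most $p$ carry only a fraction $O(\sqrt p/L)$ of the expected variance. Polynomial regression therefore needs degree $\Omega(L^2)$. Our algorithm reads moments that carry a fraction $O(1/L)$ of the variance and infers the rest.

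There is no conflict with [6], [7]. Correlations in sign networks decay exponentially with depth, whereas the quantities in (3) decay polynomially.

The result has limits. The exponents $c_0,c$ are small, and the error cannot be made arbitrarily small at fixed $n$. Unlike [5], we need Gaussian inputs and restricted widths. The predictor is a polynomial-time procedure, not a network of the teacher's architecture. We make no claim about SGD with either backward pass.

## 4 Conclusion

Four Hermite moments determine the relevant LinBP derivatives of a random ReLU network, and these derivatives suffice to evaluate the network and its gradient. Both steps lose only polynomial factors in the depth, so teachers of polynomial depth are learnable in polynomial time. Arbitrary accuracy and the optimal number of examples remain open.

## Appendix A: Lemmas for Proving Theorems 1 and 2

In this appendix and the next, random bounds written with $\lesssim$ fail with probability at most $n^{O(1)}e^{-\Lambda^3}$. The quantities involved have fixed moments at most $n^{O(L)}$, so the upper bounds also hold in mean square. Inputs are standard Gaussian and independent of the weights. A superscript $\le i$ sets all layers after $i$ to zero.

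**Lemma 2.** *For $0\le i\le L$, let $\mathcal G_i=J(I-\operatorname{diag}(d^{\le i})J)^{-1}$, so that $\mathcal G_0=J$. Then*

$$\|U\|,\ \|\mathcal G_i\|,\ \|g\|_\infty,\ \|\omega\|_\infty\lesssim1,$$

*and every $m\times m$ submatrix of $\mathcal G_i$ has norm $\lesssim\sqrt{m/n}$.*

**Proof.** Let $v,v'$ be determined by the layers before $j$. Let $D=\operatorname{diag}\psi(W_jv')$, where $\psi(s)^2+\psi(-s)^2\le2$. Both the true gates and $P_j$ have this form. Each row of $W_j$ has a symmetric law, so $\mathbb E\|DW_jv\|^2/n_j\le\|v\|^2/n_{j-1}$. By Bernstein's inequality,

$$\|DW_jv\|/\sqrt{n_j}\le(1+1/L)\,\|v\|/\sqrt{n_{j-1}} \tag{9}$$

except with probability $e^{-cn/L^2}$.

Iterate (9) along a product of consecutive layers. Split its input coordinates into $\tilde O(1)$ groups, each of size at most a small multiple of $n/L^2$. A union bound over a $1/2$-net for each group shows that the product has norm $\lesssim1$.

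If $A$ is such a product and $W$ is the next weight matrix, then $WA$ is conditionally Gaussian. A given $m\times m$ submatrix has norm $\lesssim(\sqrt m+s)/\sqrt n$ except with probability $e^{-s^2/2}$. Take a union bound over the at most $N^{2m}$ choices.

The true gate of layer $j$ is $P_j+\sqrt2\operatorname{diag}(d_j)$. Expanding products shows that $\mathcal G_i$ is $J$ with the first $i$ layers of gates replaced by true gates. Summing over its at most $L^2$ blocks proves the matrix bounds. Finally, the entries of $g$ and $\omega$ are Gaussian in $a$, with variance $\lesssim1$. ∎

For $\theta\in[0,1]$ and independent Gaussians $x_0,x_1,x_2$, put

$$x=\theta x_0+\sqrt{1-\theta^2}\,x_1,\qquad x'=\theta x_0+\sqrt{1-\theta^2}\,x_2.$$

Define $\rho_\ell(\theta),q_\ell(\theta)$ as before, but starting from $\rho_1(\theta)=\theta^2$. Set

$$\mu_0(\theta)=\theta x_0,\qquad \mu_\ell(\theta)=\mathbb E_Z\,\sigma\big(W_\ell\mu_{\ell-1}(\theta)+\sqrt{q_\ell(\theta)}\,Z\big).$$

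In the next lemma, primes refer to the input $x'$.

**Lemma 3.**

*(a) Let $C$ be the Gram matrix of $(h_\ell,h'_\ell,\mu_\ell(\theta))$ divided by $n_\ell$. Up to $\tilde O(n^{-1/2})$, we have $C_{11}=C_{22}=1$, and every other entry equals $\rho_{\ell+1}(\theta)$.*

*(b) Let $\theta=0$. The entries of $t,z,\xi,\mu_\ell$ are $\lesssim1$. For a fixed function $|\psi|\lesssim1$, the average of $\psi(t_\alpha,z_\alpha,z'_\alpha)$ over layer $\ell$ is*

$$\mathbb E\,\psi(Y,Y+Z,Y+Z')+\tilde O(n^{-1/2}),$$

*where $Y\sim N(0,\rho_\ell/q_\ell)$ and $Z,Z'\sim N(0,1)$ are independent.*

*(c) If $\theta=0$, then $|\langle\xi,\xi'\rangle|+|\langle\zeta,\zeta'\rangle|\lesssim\sqrt n$.*

**Proof.** (a) Put $\mathcal K(u,v,w)=\sqrt{uv}\,k(w/\sqrt{uv})$. Up to a Bernstein error $\tilde O(n^{-1/2})$, a layer preserves $C_{11},C_{22}$ and maps

$$C_{33}\mapsto\mathcal K(C_{33}+q,C_{33}+q,C_{33}),\quad C_{12}\mapsto\mathcal K(C_{11},C_{22},C_{12}),\quad C_{13}\mapsto\mathcal K(C_{11},C_{33}+q,C_{13}).$$

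The entry $C_{23}$ behaves like $C_{13}$. The claimed values solve this recursion. With $r=C_{33}/(C_{33}+q)$, the first map has derivative $k(r)+(1-r)k'(r)$, which lies in $[0,1]$ by convexity. Thus the diagonal errors at most add. Moreover $0\le\partial_w\mathcal K\le1$, and the other two partial derivatives are bounded for $u,v\in[1/2,2]$. The total loss is therefore a factor $O(L^2)$.

(b) Given the earlier layers, the triples are independent Gaussians. By (a), their covariance is within $\tilde O(n^{-1/2})$ of the stated one. The latter has smallest eigenvalue $\gtrsim1$, after omitting the coordinate $t_\alpha=0$ when $\ell=1$. The two laws are thus within $\tilde O(n^{-1/2})$ in total variation. Apply Gaussian tail bounds and Hoeffding's inequality.

(c) In the limiting law of (b), both $d_\alpha$ and $\xi_\alpha$ have mean zero given $Y$. After truncation at $K$, part (b) gives $|\langle d_\ell,d'_\ell\rangle|,|\langle\xi_\ell,\xi'_\ell\rangle|\lesssim\sqrt n$.

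For $\ell<L$, write $W=W_{\ell+1}$, $\omega_\ell=W^Tp$ and $\omega'_\ell=W^Tp'$, with $\|p\|,\|p'\|\lesssim\sqrt n$. Let $Q$ project onto the span of $h_\ell,h'_\ell$. The backward vectors $p,p'$ depend on $W$ only through $WQ$. For an independent copy $W^\circ$, the matrix $\tilde W=W(I-Q)+W^\circ Q$ has the law of $W$ and is independent of $(p,p',d_\ell,d'_\ell)$.

Both $QW^Tp$ and $QW^{\circ T}p$ have norm $\lesssim1$. Indeed, they are Gaussian in $a$ and in $W^\circ$ respectively, in dimension at most two. So we may replace $W$ by $\tilde W$, and Bernstein's inequality gives

$$\langle\zeta_\ell,\zeta'_\ell\rangle=\langle d_\ell,d'_\ell\rangle\langle p,p'\rangle/n_\ell+\tilde O(\sqrt n)=\tilde O(\sqrt n).$$

For $\ell=L$, use $\omega_L=\sqrt{2q_L}\,a$ directly. ∎

Since $\Phi(1-\Phi)\le2\varphi$, part (b) implies that for any fixed $\tau\ge n^{-1/2}$,

$$\#\{\alpha:|z_\alpha|\le\tau\}\lesssim\tau n,\qquad \sum_{\alpha:\varphi_\alpha\le\tau}d_\alpha^2\lesssim\tau n. \tag{10}$$

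**Lemma 4.**

*(a) For $\alpha$ in layer $\ell$, $\|u_\alpha\|^2=\nu_\ell/q_\ell+\tilde O(n^{-1/2})$. Also $\|g_0\|^2\gtrsim n$ and $\|\nabla f(x)\|^2=1+\tilde O(n^{-1/2})$.*

*(b) For $\alpha\ne\beta$, $|\langle u_\alpha,u_\beta\rangle|\lesssim n^{-1/2}$. For all $\alpha,\beta$, $|\langle v_\alpha,u_\beta\rangle|,|H_{\alpha\beta}|\lesssim n^{-1/2}$. For each $\ell\ge0$, the sum of $b_\beta\langle u_\alpha,u_\beta\rangle^2$ over $\beta\ne\alpha$ in layers after $\ell$ is $\tilde O(n^{-1/2})$.*

*(c) In the last layer $v_\alpha=0$, and elsewhere $\|v_\alpha\|\gtrsim1$. For $\alpha\ne\beta$, $|\langle v_\alpha,v_\beta\rangle|\lesssim n^{-1/2}$.*

*(d) For $\tau\ge n^{-1/2}$, $\Pr(|g_\alpha|\le\tau)\lesssim\tau$.*

**Proof.** (a) By the Hanson–Wright inequality, every row of $B_{\ell+1,0}$ has squared norm $\|P_\ell B_{\ell0}\|_F^2/n_\ell+\tilde O(n^{-1/2})$, for $\ell<L$. Lemma 3(b) gives $\operatorname{tr}P_\ell^2/n_\ell=k'(\rho_\ell)+\tilde O(n^{-1/2})$. The largest deviation of a squared row norm from $\nu_\ell$ therefore obeys $e_{\ell+1}\le(1+1/L)e_\ell+\tilde O(n^{-1/2})$. One further step, with $a/\sqrt{n_L}$ as the row, treats $g_0$. The same argument with true gates treats $\nabla f$.

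(b) Suppose $\alpha$ is at least as deep as $\beta$. Then $\langle u_\alpha,u_\beta\rangle$ is Gaussian in the incoming weights of $\alpha$, with variance $\lesssim1/n$. Given all $W_\ell$, the vector $b$ is centered Gaussian with covariance of norm $\lesssim1$. Each remaining quantity is $\langle b,y\rangle$ for a vector $y$ determined by the $W_\ell$. The bounds $|J_{\alpha\beta}|\lesssim n^{-1/2}$ and the one just proved give $\|y\|\lesssim n^{-1/2}$.

(c) The last-layer columns of $J$ vanish. Let $\alpha$ be neuron $i$ of layer $\ell<L$, and put $W=W_{\ell+1}$ and $Y=P_\ell B_{\ell0}$. Factoring (4) at this layer gives

$$U_{>\ell}=CWY,\qquad J_{>\ell,\ell}=\sqrt{2q_\ell}\,CW.$$

Here $\|C\|\lesssim1$, and both $C$ and $b_{>\ell}$ depend on $W$ only through $W\mu_\ell$. With $S=C^T\operatorname{diag}(b_{>\ell})C$, we have $v_\alpha=\sqrt{2q_\ell}\,Y^TW^TSWe_i$.

Let $\tilde e$ be the normalized component of $e_i$ orthogonal to $\mu_\ell$. Lemma 3 gives $\|\tilde e-e_i\|\lesssim n^{-1/2}$. Put $w=W\tilde e$ and $W^-=W-w\tilde e^T$. Then $w\sim N(0,I/n_\ell)$ is independent of $(W^-,Y,S)$ and of the other layers. Since $2q_\ell w^TSw=H_{\alpha\alpha}+\tilde O(n^{-1/2})$,

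$$v_\alpha=\sqrt{2q_\ell}\,(SW^-Y)^Tw+\tilde O(n^{-1/2}). \tag{11}$$

Let $\beta\ne\alpha$ be at least as deep as $\alpha$. Then $v_\beta=Y^TW^Tr$ with $\|r\|\lesssim1$. If $\beta$ is deeper, $r$ is independent of $w$. If $\beta$ is neuron $j$ of the same layer, then $r=\sqrt{2q_\ell}\,SW^-e_j+\tilde O(n^{-1/2})$. In both cases $|w^Tr|\lesssim n^{-1/2}$, so $v_\beta$ is within $\tilde O(n^{-1/2})$ of a vector independent of $w$. Now (11) gives the bound on $\langle v_\alpha,v_\beta\rangle$.

By (11) and Hanson–Wright, the lower bound on $\|v_\alpha\|$ follows from $\|SWY\|_F\gtrsim\sqrt n$, because $W-W^-$ has rank one. To prove this, consider

$$A=Y^TW^TSWY=\sum_{\beta\text{ after layer }\ell}b_\beta u_\beta u_\beta^T.$$

For $\beta$ in the last layer, (b) gives $u_\beta^TAu_\beta=b_\beta\|u_\beta\|^4+\tilde O(n^{-1/2})$. A fraction $\gtrsim1$ of these neurons have $|t_\beta|\le1$ and $|a_\beta|\ge1$. Hence $\sqrt n\lesssim\|UAU^T\|_F\lesssim\|SWY\|_F$.

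(d) This is immediate in the last layer. Otherwise $g_\alpha=\sqrt{2q_\ell}\,(We_i)^Tp$, where $p$ is independent of $w$ and $g_0=Y^TW^Tp$. By (a), $\|p\|\gtrsim\sqrt n$. Thus $g_\alpha$ is Gaussian in $w$ with variance $\gtrsim1$. ∎

## Appendix B: Proof of Lemma 1

Averaging over the weights gives $\mathbb EF(x)^2=n_L\|x\|^2/n_0$. Hence $\mathbb E\|\hat T_p-T_p\|_F^2=O(n_Ln_0^p/n^5)\lesssim1$.

Put $F_\theta(x_0)=a^T\mu_L(\theta)$. Averaging over $a$ and using Lemma 3(a),

$$\mathbb E\big(\mathbb E_{x_1}F(x)-F_\theta(x_0)\big)^2=\mathbb E\langle h_L-\mu_L(\theta),h'_L-\mu_L(\theta)\rangle\lesssim\sqrt n. \tag{12}$$

We next show that $\|\partial_\theta^j\mu_\ell(\theta)\|\lesssim\sqrt n$ for $j\le5$ and each fixed $\theta\le1/2$. Since $1/4<k(0)$, we have $q_\ell(\theta)\ge q_{\ell+1}\gtrsim1$. The needed derivatives of $k$ and of $(s,q)\mapsto\mathbb E\sigma(s+\sqrt qZ)$ are therefore $\lesssim1$.

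The chain rule writes $\partial_\theta^j\rho_{\ell+1}$ as $k'\,\partial_\theta^j\rho_\ell$ plus terms in lower derivatives. As $k'\le1$, induction on $j$ gives $|\partial_\theta^jq_\ell|\lesssim1$. Similarly,

$$\partial_\theta^j\mu_\ell=DW_\ell\,\partial_\theta^j\mu_{\ell-1}+r_\ell,$$

where $D$ is a gate covered by (9). The vector $r_\ell$ is an entrywise polynomial in the vectors $W_\ell\partial_\theta^i\mu_{\ell-1}$ with $i<j$, with coefficients $\lesssim1$. By induction on $j$, these vectors have conditionally Gaussian entries of size $\lesssim1$. So $\|r_\ell\|\lesssim\sqrt n$, and (9) proves the claim.

Let $\bar F$ be the network with the activation of layer $\ell$ replaced by $s\mapsto\mathbb E\sigma(s+\sqrt{q_\ell}Z)$. The function $F_\theta(x_0)$ is smooth in the pair $(\theta,\theta x_0)$. Its $j$-th Taylor coefficient at $\theta=0$ is therefore a polynomial in $x_0$ of degree at most $j$, with leading form $\nabla^j\bar F(0)[x_0]/j!$.

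The order-$p$ Hermite tensor of $x_0\mapsto\mathbb E_{x_1}F(x)$ is $\theta^pT_p$. Expand $F_\theta$ to order $p$ with integral remainder. Bessel's inequality and (12) give

$$\big(\mathbb E\|T_p-\nabla^p\bar F(0)\|_F^2\big)^{1/2}\lesssim\sqrt n\,\big(\theta+n^{-1/4}\theta^{-p}\big).$$

Taking $\theta=n^{-1/20}$ proves $T_p\approx\nabla^p\bar F(0)$.

It remains to differentiate. The network $\bar F$ satisfies (5), with $y=z-t$ and with $\xi$ replaced entrywise by

$$\mathbb E(t+y+Z)_+-\mathbb E(t+Z)_+-\Phi(t)y=\varphi(t)\Big(\frac{y^2}2-\frac{ty^3}6+\frac{(t^2-1)y^4}{24}+\cdots\Big).$$

The first three homogeneous parts of $y$ are

$$y^{(1)}=l,\qquad y^{(2)}=J(\varphi l^2/2),\qquad y^{(3)}=J(\varphi ly^{(2)}-\varphi tl^3/6).$$

The parts of $\bar F$ of degrees two, three and four are the inner products of $b$ with

$$\frac{l^2}2,\qquad ly^{(2)}-\frac{tl^3}6,\qquad ly^{(3)}+\frac{(y^{(2)})^2}2-\frac{tl^2y^{(2)}}2+\frac{(t^2-1)l^4}{24}.$$

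Use $J^T(b\circ l)=l'$ and multiply by $p!$ to obtain (7) and (8). ∎

## Appendix C: Proof of Theorem 1

### C.1 Local blocks

Replace $v_\alpha$ by its component orthogonal to $u_\alpha$. By Lemma 4, this changes (7) and (8) by $\tilde O(1)$ in Frobenius norm. Let $S_\alpha$ be the span of $u_\alpha,v_\alpha$, and put

$$\lambda_\alpha=\|u_\alpha\|,\qquad \bar u_\alpha=u_\alpha/\lambda_\alpha,\qquad \vartheta_\alpha=-b_\alpha t_\alpha\lambda_\alpha^3.$$

Outside the last layer, put $\bar v_\alpha=v_\alpha/\|v_\alpha\|$ and $\kappa_\alpha=\varphi_\alpha\lambda_\alpha^2\|v_\alpha\|$. In the last layer, $S_\alpha$ is a line, and we put $\bar v_\alpha=\bar u_\alpha$ and $\kappa_\alpha=\vartheta_\alpha$.

Let $E_\alpha$ contain the resulting orthonormal basis of $S_\alpha$, and let $E=[E_\alpha]_\alpha$. Lemmas 2 and 4 give

$$\|E\|\lesssim1,\qquad \|E_\alpha^TE_\beta\|\lesssim n^{-1/2}\quad(\alpha\ne\beta). \tag{13}$$

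By (7), $\bar T_3=\sum_\alpha A_\alpha$ with $A_\alpha\in S_\alpha^{\otimes3}$. In dimension two, the slices of $A_\alpha$ along $\bar u_\alpha$ and $\bar v_\alpha$ are

$$A'=\begin{pmatrix}\vartheta&\kappa\\\kappa&0\end{pmatrix},\qquad A''=\begin{pmatrix}\kappa&0\\0&0\end{pmatrix},\qquad |\vartheta/\kappa|\lesssim1. \tag{14}$$

Summing over the slices $A_{\alpha,i}$ in any orthonormal basis, define

$$R_\alpha=\sum_iA_{\alpha,i}\otimes A_{\alpha,i},\qquad M_\alpha=\sum_iA_{\alpha,i}^2.$$

In (14), $(A')^{-1}A''$ is nilpotent, so $\det R_\alpha=\kappa^8$. Also $\det M_\alpha=2\kappa^4$. Hence $R_\alpha$ on $S_\alpha\otimes S_\alpha$ and $M_\alpha$ on $S_\alpha$ have condition number $\lesssim1$. The same holds trivially in dimension one. In both cases,

$$\kappa_\alpha^2\le\|M_\alpha\|_F\lesssim\kappa_\alpha^2\lesssim\varphi_\alpha^2. \tag{15}$$

Let $\mathcal E=[E_\alpha\otimes E_\alpha]_\alpha$. By (13), $\|\mathcal E^T\mathcal E-I\|_F\lesssim1$. So $\mathcal E$ is within Frobenius distance $\tilde O(1)$ of an isometry, its polar factor. Consequently, up to $\approx$, products and Lipschitz functions vanishing at zero act blockwise on sums of matrices supported on the spaces $S_\alpha\otimes S_\alpha$.

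The reshaping $(A\otimes B)^\sharp=\operatorname{vec}(A)\operatorname{vec}(B)^T$ also acts blockwise, and it preserves Frobenius norms.

### C.2 One direction for each neuron

Let $R=\sum_i\bar T_{3,i}\otimes\bar T_{3,i}$, summed over slices. Then $R^\sharp$ is the Gram matrix of the $n_0\times n_0^2$ flattening of $\bar T_3$. That flattening has norm $\lesssim1$ by (13), so Lemma 1 gives an estimate $\hat R\approx R$.

The difference $R-\sum_\alpha R_\alpha$ equals $(E\otimes E)C(E\otimes E)^T$. Here $C$ is block diagonal over pairs $\alpha\ne\beta$, and each block contains a factor $E_\alpha^TE_\beta$. The difference thus has operator norm $\lesssim n^{-1/2}$.

Soft-threshold eigenvalues at $n^{-1/4}$. Applied to $R$, this leaves rank at most $4N$ and stays within operator distance $2n^{-1/4}$ of $\sum_\alpha R_\alpha$. Applied to $\hat R$, it therefore gives $R_1\approx\sum_\alpha R_\alpha$.

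Let $\chi(s)=\min(1,|s|/\tau)$, where $\tau=n^{-c}$ and the exponent is small enough to preserve $\approx$. Form

$$Z=R_1\,\chi(R_1)^\sharp\,R_1.$$

If all singular values of $R_\alpha$ on its block exceed $\tau$, then $\chi(R_\alpha)$ is the identity on that block. Its contribution to $Z$ is then $\operatorname{vec}(M_\alpha)\operatorname{vec}(M_\alpha)^T$. Otherwise $\|R_\alpha\|,\|M_\alpha\|\lesssim\tau$ by the condition number bound. Thus

$$Z\approx\sum_\alpha w_\alpha\operatorname{vec}(e_\alpha)\operatorname{vec}(e_\alpha)^T\approx Z^0:=\sum_\alpha w_\alpha o_\alpha o_\alpha^T. \tag{16}$$

Here $w_\alpha=\|M_\alpha\|_F^2$ and $e_\alpha=M_\alpha/\|M_\alpha\|_F$. The vectors $o_\alpha$ are orthonormal, with $\sum_\alpha\|o_\alpha-\operatorname{vec}(e_\alpha)\|^2\lesssim1$.

### C.3 Separating the neurons

Draw $y\sim N(0,I_{n_0^2})$ and reshape $Zy$ into a matrix $X$. The variables $y_\alpha=o_\alpha^Ty$ are independent standard normals. By (16),

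$$X\approx X^0:=\sum_\alpha w_\alpha y_\alpha e_\alpha,\qquad \|X^0\|\lesssim1.$$

Symmetrize and clip $X$, and let $O$ be the symmetric part of $Z(X\otimes I)Z$. For any matrix $Y$,

$$|\operatorname{tr}(e_\alpha Ye_\beta)|\le\|E_\alpha^TYE_\beta\|_F\,\|E_\beta^TE_\alpha\|.$$

Substitute (16) into $O$. This inequality and (13) let us replace $X$ by $X^0$, and they show that the terms with $\alpha\ne\beta$ have total Frobenius norm $\lesssim1$. On the diagonal, Gaussian tails give $\operatorname{tr}(e_\alpha X^0e_\alpha)=w_\alpha y_\alpha\operatorname{tr}e_\alpha^3+\tilde O(n^{-1/2})$. Hence

$$O\approx O^0:=\sum_\alpha w_\alpha^3(\operatorname{tr}e_\alpha^3)\,y_\alpha\,o_\alpha o_\alpha^T.$$

We have $\operatorname{tr}e_\alpha^3\ge1/\sqrt2$, since $e_\alpha$ is positive semidefinite of rank at most two.

Repeat this independently $r=\lceil3\log_2n\rceil$ times. Each neuron receives a pattern $s(\alpha)\in\{\pm1\}^r$, formed by the signs of its variables $y_\alpha$. The patterns are distinct except with probability $N^22^{-r}$.

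Let $\chi_+(u)=\min(1,u_+/\tau')$, where $\tau'=n^{-c}$ has a still smaller exponent. For each of the $O(n^3)$ patterns $s$, compute

$$Z_s=\chi_+(s_rO_r)\cdots\chi_+(s_1O_1)\,Z.$$

Define $Z_s^0$ likewise from $O_j^0$ and $Z^0$. We have $\chi_+(O)^2+\chi_+(-O)^2\preceq I$, and the matrices $O_j^0,Z^0$ commute. Replacing one factor at a time, starting from the right, gives

$$\Big(\sum_s\|Z_s-Z_s^0\|_F^2\Big)^{1/2}\le\|Z-Z^0\|_F+\frac{\sqrt2\,\|Z^0\|}{\tau'}\sum_j\|O_j-O_j^0\|_F.$$

Now $Z^0_{s(\alpha)}=\pi_\alpha w_\alpha o_\alpha o_\alpha^T$ with $\pi_\alpha\in[0,1]$, and all other $Z_s^0$ vanish. Moreover $\pi_\alpha=1$ unless $w_\alpha\le(\tau')^{1/6}$ or one of the $r$ values $|y_\alpha|$ is at most $2\sqrt{\tau'}$. Hence $\mathbb E\sum_\alpha(1-\pi_\alpha)^2w_\alpha^2\lesssim n(\tau')^{1/3}$. With probability at least $1-n^{-c}$, therefore,

$$\sum_s\Big\|Z_s-\sum_{\alpha:s(\alpha)=s}\operatorname{vec}(M_\alpha)\operatorname{vec}(M_\alpha)^T\Big\|_F^2\le n^{1-c}. \tag{17}$$

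### C.4 Reading the parameters

By Lemma 4, the restriction of $\bar T_3$ to $S_\alpha$ is $A_\alpha+\tilde O(n^{-1/2})$. Up to the same error, the numbers $y_p=\bar T_p[\bar u_\alpha]$ are

$$y_2=b_\alpha\lambda_\alpha^2,\qquad y_3=-b_\alpha t_\alpha\lambda_\alpha^3,\qquad y_4=b_\alpha(t_\alpha^2-1)\lambda_\alpha^4.$$

These equations have the solution

$$\lambda_\alpha^2=\frac{y_3^2}{y_2^2}-\frac{y_4}{y_2},\qquad t_\alpha=-\frac{y_3}{\lambda_\alpha y_2},\qquad g_\alpha=\frac{y_2}{\lambda_\alpha^2\varphi(t_\alpha)}. \tag{18}$$

Next flatten (8) into an $n_0^2\times n_0^2$ matrix. The terms of the double sum that place one $\alpha$ and one $\beta$ on each side have operator norm $\lesssim n^{-1/2}$, as in C.2. The other terms form $\mathcal EC\mathcal E^T$ with $\|C\|\lesssim1$. Compressing by $\mathcal E$ therefore gives $C$ up to Frobenius error $\tilde O(1)$. Reading off coefficients, for $\alpha\ne\beta$,

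$$\bar T_4(\bar u_\alpha,\bar v_\alpha,\bar u_\beta,\bar u_\beta)=\frac{\kappa_\alpha}{\lambda_\alpha}\,J_{\alpha\beta}\,\varphi_\beta\lambda_\beta^2+\mathrm{err}_{\alpha\beta},\qquad \|\mathrm{err}\|_F\lesssim1. \tag{19}$$

For $\alpha$ in the last layer, this uses $J_{\beta\alpha}=H_{\alpha\beta}=0$. All the flattenings involved have norm $\lesssim1$, so their clipped estimates define $K$-Lipschitz forms on unit vectors.

By (13), the restrictions of $\hat T_p-\bar T_p$ to the spaces $S_\alpha$ have total squared norm $\lesssim\|\hat T_p-\bar T_p\|_F^2$. Apply Markov's inequality to this bound and to (17). For some absolute $c_1>0$, all but $n^{1-c_1}$ patterns and neurons have errors at most $n^{-c_1}$.

Fix $\delta>0$ much smaller than $c_1$. Let $\mathcal I$ consist of the patterns with $\|Z_s\|\ge n^{-\delta}$, keeping at most $N$ of them. Apart from $n^{1-c_1}$ exceptions, they belong to distinct neurons. Identify the exceptions with unused neurons arbitrarily.

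By (15), a nonexceptional listed neuron has $|\kappa_\alpha|,\varphi_\alpha\ge n^{-O(\delta)}$. Each of the following operations thus amplifies errors by at most $n^{O(\delta)}$.

1. The top singular vector of $Z_s$ gives $\pm e_\alpha$. Thresholding this matrix at $n^{-c_1/2}$ gives $S_\alpha$.
2. Restricting $\hat T_3$ to $S_\alpha$ gives $A_\alpha$. In dimension two, (14) shows that the slice along $x$ has determinant $-\kappa_\alpha^2(\bar u_\alpha^Tx)^2$. This gives $\pm\bar u_\alpha$, then $\pm\bar v_\alpha$ and $\kappa_\alpha=A_\alpha(\bar u_\alpha,\bar u_\alpha,\bar v_\alpha)$. In dimension one these are immediate.
3. Provided $|g_\alpha|\ge n^{-\delta/20}$, formula (18) gives $\lambda_\alpha,t_\alpha,g_\alpha$. By Lemma 4(d), this condition excludes only $n^{1-c}$ neurons.
4. The value $\nu_\ell/q_\ell$ nearest to $\lambda_\alpha^2$ gives the layer, by (3) and Lemma 4(a).

The sign chosen for $\bar u_\alpha$ amounts to a flip. In dimension two, the sign of $\bar v_\alpha$ cancels in (19).

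The left side of (19) is a product of three matrices of norm $\lesssim1$. Lemma 1 and steps 1 and 2 estimate each with Frobenius error $n^{1/2-c_1/2+O(\delta)}$. Divide by the estimated row and column factors, set the diagonal to zero, and truncate entries at $K/\sqrt n$. The true $J$ obeys this bound, and each exceptional row or column now contributes only $\tilde O(1)$ to the squared error. This gives $\hat J\approx\Pi J\Pi$.

Truncating the scalar estimates at $K$ similarly gives the claims for $\hat t,\hat U,\hat g$. We clip $\hat U,\hat J$ as usual, and take $\hat g_0$ to be $\hat T_1$ projected onto the ball of radius $K\sqrt n$.

Finally, suppose $\varphi_\alpha,|g_\alpha|\ge n^{-\delta/20}$, and also $|t_\alpha|\ge n^{-\delta/20}$ if $\alpha$ is in the last layer. Then $w_\alpha\ge\kappa_\alpha^4\gtrsim n^{-3\delta/5}$, so $\alpha$ is listed, with $O(n^{1-c_1})$ exceptions. The conditions on $g_\alpha,t_\alpha$ exclude $n^{1-c}$ neurons, by Lemmas 3(b) and 4(d) and because $L\ge2$. Hence $(I-\Pi)\varphi(t)\approx0$. ∎

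## Appendix D: Proof of Theorem 2

To evaluate at a Gaussian input, insert it at a random position in a batch of $n$ independent Gaussian inputs. The algorithm generates the other inputs and needs no labels for them.

Let $\Gamma$ be the coordinate projection onto the correctly labeled members of $\mathcal I$. Put

$$\Delta=\hat J-\Gamma J\Pi,\qquad \Delta'=\hat J^T-\Gamma J^T\Pi.$$

By Theorem 1 and (10), we can fix $\varepsilon=n^{-c}$ so that, with probability at least $1-n^{-c}$, all of the following have Frobenius norm $\lesssim\varepsilon\sqrt n$:

$$\Delta,\quad\Delta',\quad \hat t-\Gamma t,\quad \hat U-\Gamma U,\quad \hat g-\Gamma g,\quad \hat g_0-g_0,\quad \Pi-\Gamma,\quad (I-\Gamma)\varphi(t).$$

The same holds, for every input of the batch, for $(\hat U-\Gamma U)x$, $(I-\Gamma)d$, $(I-\Gamma)\xi$ and $(I-\Gamma)\zeta$. We work on this event and those of Appendix A. Set

$$\eta=\varepsilon^{1/10},\qquad r=\varepsilon^{1/12},\qquad m=\lceil n\sqrt r\,\rceil.$$

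### D.1 Two stability lemmas

The first lemma selects vectors that avoid an unknown error matrix. Its guarantee for one input survives failures at other inputs.

**Lemma 5.** *Suppose $\|\sum_{i=1}^nw_i^*w_i^{*T}\|_F\lesssim n^{3/2}$. Let $\mathcal C_1,\dots,\mathcal C_n$ be nonempty compact convex subsets of the ball of radius $K\sqrt n$. Choose $w_i\in\mathcal C_i$ to minimize the Frobenius distance from $\mathbf W=[w_1,\dots,w_n]$ to the operator-norm ball of radius $\sqrt{n/\varepsilon}$.*

*Let $A$ be any matrix with $\|A\|\lesssim1$ and $\|A\|_F\lesssim\varepsilon\sqrt n$. Then for all but $\tilde O(\varepsilon^{1/4}n)$ indices $i$,*

$$\|Aw_i^*\|\le\varepsilon^{1/8}\sqrt n,\qquad\text{and}\qquad w_i^*\in\mathcal C_i\ \Longrightarrow\ \|Aw_i\|\le\varepsilon^{1/8}\sqrt n.$$

**Proof.** By Cauchy–Schwarz, $\sum_i\|Aw_i^*\|^2\lesssim\|A^TA\|_F\,n^{3/2}\lesssim\varepsilon n^2$.

The projection of $\mathbf W$ onto the ball is $(I-Q)\mathbf W$, where $0\preceq Q\preceq I$ and $\operatorname{rank}Q\le\varepsilon\|\mathbf W\|_F^2/n\lesssim\varepsilon n$. The squared distance has gradient $2Q\mathbf W$. If $w_i^*\in\mathcal C_i$, optimality in column $i$ gives $w_i^TQ(w_i^*-w_i)\ge0$. Hence

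$$\|Qw_i\|^2\le w_i^TQw_i\le w_i^{*T}Qw_i^*.$$

Split $w_i=Qw_i+(I-Q)w_i$ and sum over these indices:

$$\sum\|Aw_i\|^2\lesssim\|Q\|_F\,n^{3/2}+\frac n\varepsilon\|A\|_F^2\lesssim\sqrt\varepsilon\,n^2.$$

Markov's inequality proves both claims. ∎

By Lemma 3(c), the batch vectors $\xi$ satisfy the hypothesis on $w_i^*$. So do the vectors $\zeta$, and the restrictions of either family to a common set of coordinates.

**Lemma 6.** *Suppose $\|\tilde d\|_\infty\le1$ and $\|\tilde d-d^{\le\ell}\|\lesssim\sqrt m$. Put $\tilde D=\operatorname{diag}(\tilde d)$ and $\tilde{\mathcal G}=J(I-\tilde DJ)^{-1}$. Then $\|\tilde{\mathcal G}\|\lesssim1$, and its $m\times m$ submatrices have norm at most $1/10$.*

**Proof.** Call a diagonal matrix thin if its entries have size at most $2$ and its Frobenius norm is at most $n^{1/2-c}$. Such a matrix has at most $n^{1-c}$ entries larger than $n^{-c/2}$. Splitting at that level, Lemma 2 gives $\|A\mathcal G_\ell B\|\lesssim n^{-c/2}$ for thin $A,B$.

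Write $\tilde D-\operatorname{diag}(d^{\le\ell})=A\Sigma A$, with $A\ge0$ diagonal and $\Sigma$ a diagonal sign matrix. Since $\|A\|_F^2\lesssim\sqrt{Nm}$, the matrix $A$ is thin. Coordinate projections of rank $m$ are thin too. Both claims now follow from the resolvent identity

$$\tilde{\mathcal G}=\mathcal G_\ell+\mathcal G_\ell A\Sigma\,(I-A\mathcal G_\ell A\Sigma)^{-1}A\mathcal G_\ell.\qquad∎$$

### D.2 The forward pass

Let $\mathcal I_\ell$ be the entries of $\mathcal I$ with label at most $\ell$, and put $\hat z(w)=\hat t+\hat Ux+\hat Jw$. For each input we maintain a guess $\hat s\in\{0,1\}^{\mathcal I_\ell}$ of the gates. The first guess is $1_{\hat z(0)>0}$ on $\mathcal I_1$.

At stage $\ell$, put $\bar d=\hat s-\Phi(\hat t)$ and $\bar\varphi=\varphi(\hat t)$ on $\mathcal I_\ell$, and set both to zero elsewhere. Let $\mathbb B$ be the Euclidean unit ball, and let $\mathbb S$ be the convex hull of its $m$-sparse vectors. Define

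$$\mathcal C=\Big\{w:\ \operatorname{supp}w\subseteq\mathcal I_\ell,\ \ \|w\|\le K\sqrt n,\ \ w-\bar d\circ\hat z(w)+\bar\varphi\in\sqrt n\,(r\mathbb S+\eta\mathbb B)\Big\}.$$

If $\mathcal C$ is empty, replace it by $\{0\}$. Select one $w$ for each input by Lemma 5, and use $1_{\hat z(w)>0}$ on $\mathcal I_{\ell+1}$ as the next guess. Linear optimization over $\mathbb S$ reduces to sorting, so each stage is a polynomial-time convex program.

Let $\mathcal A$ be the set of correctly labeled neurons whose current gate guess is wrong. We prove the invariant

$$|\mathcal A|\le m,\qquad \|z\circ1_{\mathcal A}\|\le r\sqrt n, \tag{20}$$

losing at most $\tilde O(\varepsilon^{1/4}n)$ inputs at each stage.

Assume (20) at stage $\ell$, and put $\tilde d=\Gamma\bar d$. Then $\tilde d-d^{\le\ell}=\chi+\tilde O(\varepsilon\sqrt n)$, where $\chi$ is $\pm1$ on $\mathcal A$ and zero elsewhere. In particular, Lemma 6 applies.

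For $w$ supported on $\mathcal I_\ell$, put $e=J(w-\xi^{\le\ell})$. Since $J$ is triangular,

$$t+Ux+Jw=z+e\quad\text{on layers at most }\ell+1. \tag{21}$$

Substitute this, together with $\xi=d\circ z-\varphi(t)$ and $\|z\|_\infty\lesssim1$. We obtain

$$w-\bar d\circ\hat z(w)+\bar\varphi=(I-\tilde DJ)(w-\xi^{\le\ell})-\chi\circ z+\tilde O\big(\varepsilon\sqrt n+\|\Delta w\|\big). \tag{22}$$

Take $w^*=\xi\circ1_{\mathcal I_\ell}$, and discard the inputs that are exceptional in Lemma 5 for $A=\Delta$. We have $\|w^*-\xi^{\le\ell}\|\lesssim\varepsilon\sqrt n$ and $\chi\circ z\in r\sqrt n\,\mathbb S$. So (22) shows that $w^*\in\mathcal C$, and the selected vector satisfies $\|\Delta w\|\le\varepsilon^{1/8}\sqrt n$. Applying (22) to the selected vector gives

$$e\in\sqrt n\,\tilde{\mathcal G}\,(2r\mathbb S+2\eta\mathbb B).$$

By Lemma 6, $\|e\|\lesssim r\sqrt n$, and any $m$ coordinates of $e$ have norm at most $(r/5+K\eta)\sqrt n$.

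On the correctly labeled part of $\mathcal I_{\ell+1}$, let $e'=\hat z(w)-z$. By (21), $e'$ differs from $e$ there by at most $\eta\sqrt n$ in norm. A wrong new guess requires $|z_\alpha|\le|e'_\alpha|$. By (10), the number of wrong guesses is at most

$$\#\{|z_\alpha|\le r^{2/3}\}+r^{-4/3}\|e'\|^2\lesssim r^{2/3}n,$$

which is less than $m$. On these coordinates, $z$ has norm at most $(r/5+K\eta)\sqrt n\le r\sqrt n$. This restores (20) with the same $m$ and $r$. The same counting argument with $w=e=0$ proves (20) for the first guess.

After the last stage, all but $\tilde O(\varepsilon^{1/4}n)$ inputs have a guess on all of $\mathcal I$ with $\|\tilde d-d\|\lesssim\sqrt m$.

### D.3 The backward pass

Apply Lemma 5 once more, with $w^*=\Pi\zeta$ and

$$\mathcal C=\Big\{w:\ \operatorname{supp}w\subseteq\mathcal I,\ \ \|w\|\le K\sqrt n,\ \ \|w-\bar d\circ(\hat g+\hat J^Tw)\|\le r^{1/5}\sqrt n\Big\},$$

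again replacing an empty set by $\{0\}$. By (6), the residual in this definition equals

$$(I-\tilde DJ^T)(w-\zeta)+(d-\tilde d)\circ\omega+\tilde O\big(\varepsilon\sqrt n+\|\Delta'w\|\big).$$

The middle term has norm $\lesssim\sqrt m\lesssim r^{1/4}\sqrt n$. After discarding the exceptions for $A=\Delta'$, the vector $w^*$ is therefore feasible. By Lemma 6, $(I-\tilde DJ^T)^{-1}=I+\tilde D\tilde{\mathcal G}^T$ has norm $\lesssim1$. So the selected vector satisfies $\|w-\zeta\|\lesssim r^{1/5}\sqrt n$.

Return $\widehat\nabla(x)=(\hat g_0+\hat U^Tw)/\sqrt{n_L}$. Its error, multiplied by $\sqrt{n_L}$, is

$$(\hat g_0-g_0)+\hat U^T(w-\zeta)+(\hat U-\Gamma U)^T\Pi\zeta-U^T(I-\Gamma)\zeta.$$

The first claim of Lemma 5 bounds the third term, and the other terms have been bounded above. Thus the error is at most $n^{-c}$ for all but a fraction $n^{-c}$ of the batch.

The output always has norm $\lesssim1$, and Lemma 4(a) bounds the true gradient. Since the input has a random position in the batch, averaging over all randomness gives

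$$\mathbb E\|\widehat\nabla(x)-\nabla f(x)\|^2\le n^{-c}. \tag{23}$$

### D.4 Integration

For a fresh Gaussian $x'$ and $\theta$ uniform on $[0,\pi/2]$, put

$$x_\theta=x\sin\theta+x'\cos\theta,\qquad \dot x_\theta=x\cos\theta-x'\sin\theta.$$

These are independent standard Gaussians. The fundamental theorem of calculus gives

$$f(x)-\mathbb E_{x'}f(x')=\frac\pi2\,\mathbb E_{\theta,x'}\langle\nabla f(x_\theta),\dot x_\theta\rangle.$$

Define $\hat f(x)$ as the mean of the observed labels plus the average of $\frac\pi2\langle\widehat\nabla(x_\theta),\dot x_\theta\rangle$ over $n$ independent draws.

With true gradients, the mean squared error would be $O(1/n)$. Since $\dot x_\theta$ is independent of $x_\theta$, replacing the gradient in one term causes mean squared error $(\pi/2)^2\,\mathbb E\|\widehat\nabla-\nabla f\|^2$. Hence (23) gives $\mathbb E(\hat f-f)^2\le n^{-c}$.

Fix the internal randomness once, and apply Markov's inequality to this bound and to (23). Finally, Lemmas 1 and 4(a) give $\operatorname{Var}_xf\ge\|T_1\|^2/n_L\gtrsim1$, which turns the additive error into relative error. ∎

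## Appendix E: Proofs of the Corollaries

**Proof of Corollary 1.** For $L\le\Lambda$, use the additive bound in D.4. For larger $L$, return the mean of the labels. For independent $x,x'$,

$$\mathbb E\operatorname{Var}_xf=\frac{\mathbb E\|h_L(x)-h_L(x')\|^2}{2n_L}.$$

This does not increase when a layer is added, by the symmetry of the weights and the inequality

$$(\sigma(u)-\sigma(v))^2+(\sigma(-u)-\sigma(-v))^2\le2(u-v)^2.$$

At depth $\lfloor\Lambda\rfloor$, Lemma 3(a) and (3) bound it by $O(\Lambda^{-2})$. Markov's inequality proves the claim, with an exponent that depends only on the absolute constant $c_0$. ∎

**Proof of Corollary 2.** Let $x'$ be any point with $\|x'-x\|\le\log n$, and let primes refer to it. We may assume $m\ge n^{3/4}$ in Lemma 6.

We show by induction on $\ell$ that at most $n^{3/4}$ gates in layers up to $\ell$ differ between $x$ and $x'$. Assume this for $\ell$. Then $(\xi'-\xi)^{\le\ell}=\tilde d\circ(z'-z)$, where the secant slopes $\tilde d$ agree with $d^{\le\ell}$ outside those gates. On layers up to $\ell+1$,

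$$z'-z=(I+\tilde{\mathcal G}\tilde D)\,U(x'-x),$$

which has norm $\lesssim1$ by Lemma 6. By (10) with $\tau=n^{-1/3}$, only $\tilde O(n^{2/3})\le n^{3/4}$ gates change in these layers. This completes the induction.

Equation (6) now gives

$$\zeta'-\zeta=(I-\operatorname{diag}(d')J^T)^{-1}\big((d'-d)\circ\omega\big),$$

which has norm $\lesssim n^{3/8}$. The gradient of $f$ therefore changes by $\tilde O(n^{-1/8})$ throughout the ball. By (23) and Lemma 4(a), with probability at least $1-n^{-c}$ the attack decreases $\operatorname{sign}(f(x))f$ by $(1-o(1))\log n$. Since $f(x)$ is conditionally Gaussian with variance $1+o(1)$, we have $|f(x)|\le\frac12\log n$ with probability at least $1-n^{-c}$. The sign therefore changes. ∎
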